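\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{leftmargin=2.3em,itemsep=2pt,topsep=4pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}

\title{Determining the Worst-Case Length of Mirror Descent\\ through Boundary Depth}
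\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Toh~\cite{dt} proved that mirror descent on a definable objective has
finite length in the variables that flatten the Hessian metric. We ask how
large this length can be when the objective is convex. For Euclidean gradient
descent it is bounded in terms of the dimension and the diameter. For mirror
descent no such bound exists, already on a triangle, and we determine the exact
order of growth. On every polytope of dimension \(d\), and from every initial
point with smallest coordinate \(\eps\), the worst-case length under Shannon
entropy is of order \((\log^*(1/\eps))^{d-1}\), where \(\log^*\) is the
iterated logarithm. Under power kernels it is of order
\((\log\log(1/\eps))^{d-1}\). Both are cases of one theorem, in which the base
of the power counts the iterations of a scalar map built from the derivative of
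the kernel. The upper bound holds for all relatively smooth convex objectives.
The lower bound is attained by convex polynomials, even for the length in the
original variables. The same bounds hold for mirror flow.
\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{eq:problem}
 \min_{x\in X}f(x),\qquad X:=\{x\in\R^n_+:Ax=b\},
\end{equation}
where \(X\) is a compact polytope of dimension \(d\geq1\) and
\(X^\circ:=X\cap\R^n_{++}\) is nonempty. The function \(f\) is convex on \(X\)
and \(C^1\) near \(X\). The geometry is given by a separable kernel
\(\phi(x):=\sum_{i=1}^nh(x_i)\) of the following kind.

\begin{definition}[Power-bounded kernel]\label{def:kernel}
A function \(h\in C^3(0,\infty)\) with \(h''>0\) is \emph{power-bounded} if,
for some \(p\in(1,2)\),
\[
 1\leq-\frac{t\,h'''(t)}{h''(t)}\leq p\qquad(t>0).
\]
\end{definition}

Integration gives
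\begin{equation}\label{eq:growth}
 \frac ts\,h''(t)\leq h''(s)\leq\Bigl(\frac ts\Bigr)^ph''(t)
 \qquad(0<s\leq t).
\end{equation}
Hence \(h''\) is decreasing, \(h'(t)\to-\infty\) as \(t\downarrow0\), and \(h\)
extends continuously to \(0\). Examples are Shannon entropy, with
\(h''(t)=1/t\), and the power kernels, with \(h''(t)=t^{-p}\). Fermi--Dirac
entropy reduces to Shannon entropy (Section~\ref{sec:applications}). A
power-bounded kernel is fixed throughout.

Write \(D_h(u,v):=h(u)-h(v)-h'(v)(u-v)\) and
\(D(y,x):=\sum_iD_h(y_i,x_i)\). From \(x_0\in X^\circ\), mirror descent
computes
\begin{equation}\label{eq:md}
 x_{k+1}:=\arg\min_{y\in X}
 \bigl\{\alpha_k\ip{\nabla f(x_k)}{y}+D(y,x_k)\bigr\},\qquad\alpha_k>0.
\end{equation}
The minimizer is unique and lies in \(X^\circ\) \cite[Lemma~2]{bbt}. Let
\(\Pi\) be the orthogonal projection onto \(\ker A\) and put
\(\theta(x):=\Pi\nabla\phi(x)\). Then \eqref{eq:md} reads
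\begin{equation}\label{eq:dual}
 \theta(x_{k+1})=\theta(x_k)-\alpha_k\Pi\nabla f(x_k).
\end{equation}
This is the explicit Euler scheme for the mirror flow~\cite{abb}
\begin{equation}\label{eq:flow}
 \frac{\dd}{\dd t}\theta(x(t))=-\Pi\nabla f(x(t)),\qquad x(t)\in X^\circ.
\end{equation}

Ding and Toh~\cite{dt} analyze both dynamics through the map
\(S(t):=\int_0^t\sqrt{h''(u)}\dd u\), applied to each coordinate. It turns the
Hessian metric of \(\phi\) into the Euclidean metric. Their central quantity is
the flattened length
\begin{equation}\label{eq:length}
 \sum_{k\geq0}\norm{S(x_{k+1})-S(x_k)}.
\end{equation}
For Shannon entropy on the simplex, this is a constant multiple of the total
Hellinger distance traveled by the multiplicative update. In this paper we
determine how large \eqref{eq:length} can be.

\subsection{Challenges in bounding the length}\label{sec:challenges}

\noindent\textbf{Length under definability.}
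By \cite[Theorem~4.1]{dt}, the sum \eqref{eq:length} is finite for definable,
possibly nonconvex objectives, provided that the kernel satisfies a curvature
condition and a boundary extension condition. Related convergence theorems were
obtained independently in~\cite{cs,cfs}. These proofs use a
Kurdyka--\L{}ojasiewicz inequality near the limit point. The resulting bounds
involve a desingularizing function of the particular objective, and they apply
once the iterates are close to the limit. They do not control the length
uniformly over a class of objectives.

\medskip
\noindent\textbf{Self-contracted curves.}
Convexity gives such control in Euclidean space. Gradient curves of convex
functions are self-contracted: the distance to any later point of the curve is
nonincreasing~\cite{dls}. The length of such a curve is at most a dimensional
constant times its diameter~\cite{mp,dddl}, and the same holds for gradient
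descent~\cite{gbr}. Rectifiability is also known in Riemannian
manifolds~\cite{dddr}, in finite-dimensional normed spaces~\cite{st}, and in a
large class of metric spaces~\cite{zolotov}. Mirror descent, however, contracts
the divergence \(D\), which is not symmetric and has no triangle inequality.
For general Legendre kernels the iterates need not even converge~\cite{bp}.

\medskip
\noindent\textbf{Reversals near the boundary.}
Since \(S(X)\) is bounded, one might expect \eqref{eq:length} to be bounded in
terms of \(X\) and \(h\). The following heuristic indicates why this fails.
For convex \(f\), the flow satisfies
\(\ip{\nabla^2\phi(x(t))\dot x(t)}{x(t')-x(t)}\geq0\) whenever \(t<t'\). Near a
facet, let \(s\) be the small coordinate and \(y\) the position along the
facet. Suppose that \(y\) moves by a unit amount, and that it has moved back by
the time the small coordinate equals \(s'\). The inequality permits this if
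\(h'(s)\) increases by about \(1/s'\) during the first move. Since
\(h'(0+)=-\infty\), such an increase is available close to the facet. Each
reversal of \(y\) thus raises \(s\) to about \(1/\abs{h'(s)}\). In higher
dimension, the same increase of \(h'(s)\) can push other coordinates toward
zero, and these can then pay for reversals of their own. This leads to the
question:

\begin{quote}\itshape
From a given initial point, how far can mirror descent travel on a convex
objective, and how does the answer depend on the kernel and the polytope?
\end{quote}

\paragraph{Contributions.}
Let \(N(x_0)\) count how often the map \(r\mapsto h'(1)-h'(1/r)\) must be
applied to bring \(1/\min_ix_{0,i}\) below a fixed threshold. We call it the
\emph{boundary depth} of \(x_0\) (Definition~\ref{def:depth}).
\begin{enumerate}
\item \textbf{The exact order of the length.}
For every polytope and every \(x_0\in X^\circ\), the supremum of
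\eqref{eq:length} over relatively smooth convex objectives lies between two
constant multiples of \(N(x_0)^{d-1}\). The exponent depends only on the
dimension, and no nondegeneracy of \(X\) is assumed. The result also holds for
mirror flow and for the Euclidean length.

\item \textbf{Optimality of the flattening.}
For \(d\geq2\), the upper bound fails if \(S\) is replaced by any map that is
asymptotically steeper at the boundary. The worst-case length is then infinite
from a fixed initial point.

\item \textbf{Explicit growth rates.}
The depth is of order \(\log^*(1/\eps)\) for the Shannon and Fermi--Dirac
entropies, and of order \(\log\log(1/\eps)\) for power kernels. In particular,
the worst-case length of the multiplicative update on \(n\) states is of order
\((\log^*(1/\eps))^{n-2}\).
\end{enumerate}

\noindent\textbf{Related techniques.}
Two auxiliary steps build on earlier ideas. Proposition~\ref{prop:radius}
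maintains a short list of reference points and charges the length to the growth
of the distances from them. This method is due to
Zolotov~\cite[Lemma~11]{zolotov}. His proof uses the triangle inequality, which
we replace by a second deletion rule. For Shannon entropy, this step alone
bounds the length by a multiple of \(\sqrt{\log(1/\eps)}\).
Lemma~\ref{lem:realization} is an approximate Bregman version of a theorem of
Durand-Cartagena and Lemenant~\cite{dl}, who realize sufficiently smooth,
strongly self-contracted Euclidean curves as gradient curves of convex
functions. The sharp order comes from the decomposition by depth in
Section~\ref{sec:upper} and the construction along a flag of faces in
Section~\ref{sec:lower}.

\paragraph{Notation.}
The letters \(c,C\) denote positive constants that may change from line to
line. Unless stated otherwise, they depend only on \(h\), \(A\), and \(b\). We
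write \(P\asymp Q\) if \(cQ\leq P\leq CQ\). Norms are Euclidean, \(\len\) is the
Euclidean length of a curve, and \(\ri\) and \(\aff\) denote relative interior
and affine hull. We put \(\eps(x):=\min_ix_i\). The number \(\log^*r\) is the
least \(j\geq0\) such that \(j\) applications of \(\log\) take \(r\) to a value
at most \(1\).

Section~\ref{sec:prelim} collects basic inequalities, and
Section~\ref{sec:depth} introduces the boundary depth. Section~\ref{sec:main}
states and proves the length bounds. Section~\ref{sec:applications} evaluates
them for specific kernels, and Section~\ref{sec:conclusion} lists open
questions. Two proofs are given in the appendix.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Relative smoothness \cite{bbt,lfn}]
The convex function \(f\) is \(L\)-smooth relative to \(\phi\) if
\(f(y)-f(x)-\ip{\nabla f(x)}{y-x}\leq LD(y,x)\) for all \(x,y\in X^\circ\).
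\end{definition}

\begin{definition}[Contracted sequence]
Let \(\nu\geq0\). A finite or infinite sequence \((x_k)\) in \(\R^n_{++}\) is
\emph{\(\nu\)-contracted} if
\begin{equation}\label{eq:contracted}
 D(x_m,x_{k+1})+\nu D(x_{k+1},x_k)\leq D(x_m,x_k)\qquad(k<m).
\end{equation}
It is \emph{contracted} if this holds with \(\nu=0\).
\end{definition}

Every subsequence of a contracted sequence is contracted. The upper bound uses
the objective only through the next lemma, which follows from the standard
three-point identity~\cite{ct,bbt}.

\begin{lemma}\label{lem:contracted}
If \(f\) is convex and \(L\)-smooth relative to \(\phi\), and
\(\alpha_k\leq\bar\alpha\) with \(\bar\alpha L<1\), then the sequence
\eqref{eq:md} is \((1-\bar\alpha L)\)-contracted. If \(f\) is convex and
\(x(\cdot)\) solves \eqref{eq:flow}, then \((x(t_k))\) is contracted for all
\(t_0<t_1<\cdots\).
\end{lemma}

\begin{proof}
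For \(u\in X^\circ\), convexity, relative smoothness, and \eqref{eq:dual} give
\begin{align*}
 \alpha_k\bigl(f(x_{k+1})-f(u)\bigr)
 &\leq\alpha_k\ip{\nabla f(x_k)}{x_{k+1}-u}+\alpha_kLD(x_{k+1},x_k)\\
 &=D(u,x_k)-D(u,x_{k+1})-(1-\alpha_kL)D(x_{k+1},x_k).
\end{align*}
The choice \(u=x_k\) shows that \(f(x_k)\) is nonincreasing. The choice
\(u=x_m\) then gives \eqref{eq:contracted}. Along the flow, \(f\) is
nonincreasing and
\(\frac{\dd}{\dd t}D(u,x(t))=\ip{\nabla f(x(t))}{u-x(t)}\leq f(u)-f(x(t))\).
The right side is nonpositive when \(u\) is a later point of the trajectory.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let \(u,v,z>0\) and \(\omega:=\sqrt{(2-p)/2}\).
\begin{enumerate}[label=(\roman*)]
\item \(D_h(u,z)\leq h''(z)(u-z)^2/(2-p)\) and
      \((S(u)-S(z))^2\leq4D_h(u,z)/(2-p)\).
\item If \(v\) lies between \(u\) and \(z\), then
      \(D_h(u,z)-D_h(u,v)\geq\omega\sqrt{D_h(u,z)D_h(v,z)}\).
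\item If \(z\leq u\), then \(D_h(u,z)\leq u\,(h'(u)-h'(z))\). If
      \(2z\leq r\leq u\), then \(D_h(u,z)\geq\frac r2\,(h'(r/2)-h'(z))\).
\end{enumerate}
\end{lemma}

\begin{proof}
Write \(D_h(u,z)=(u-z)^2m(u)\), where
\(m(u):=\int_0^1(1-t)h''(z+t(u-z))\dd t\). The function \(m\) is decreasing and
\(m(z)=h''(z)/2\). By \eqref{eq:growth},
\(h''(z+t(u-z))\leq(1-t)^{-p}h''(z)\), so \(m(u)\leq h''(z)/(2-p)\). This is
the first claim in (i). For \(z\neq u\) it implies
\[
 \abs{\partial_z\sqrt{D_h(u,z)}}=\frac{h''(z)\abs{u-z}}{2\sqrt{D_h(u,z)}}
 \geq\frac{\sqrt{2-p}}2\,S'(z).
\]
The derivative has constant sign on each side of \(u\), so integration gives
the second claim.

In (ii) we may assume \(v\neq z\). The bounds on \(m\) give
\(m(v)\geq\omega^2m(u)\), both for \(u>z\) and for \(u<z\). Since
\((h'(v)-h'(z))(v-z)\geq D_h(v,z)\),
\begin{align*}
 D_h(u,z)-D_h(u,v)&=D_h(v,z)+(h'(v)-h'(z))(u-v)\\
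 &\geq D_h(v,z)\frac{u-z}{v-z}
 =\sqrt{\frac{m(v)}{m(u)}}\sqrt{D_h(u,z)D_h(v,z)}.
\end{align*}
Part (iii) follows from \(D_h(u,z)=\int_z^u(h'(t)-h'(z))\dd t\).
\end{proof}

Since \(h''\geq c\) on bounded intervals, part (i) yields
\begin{equation}\label{eq:compare}
 c\norm{y-x}\leq\norm{S(y)-S(x)}\leq C\sqrt{D(y,x)}\qquad(x,y\in X^\circ).
\end{equation}

\section{Boundary Depth}\label{sec:depth}

This section defines the depth, constructs a matching grid of scales, and
describes which combinations of scales occur in \(X\). Put
\(G(t):=h'(1)-h'(t)\). By \eqref{eq:growth},
\begin{equation}\label{eq:G}
 c\log(1/t)\leq G(t)\leq Ct^{1-p}\qquad(0<t\leq1).
\end{equation}
Thus \(g(r):=G(1/r)\) is increasing and unbounded, and \(g(r)=O(r^{p-1})\).

\begin{definition}[Boundary depth]\label{def:depth}
Fix a large constant \(r_0\) such that \(1\leq g(r)\leq r/2\) for
\(r\geq r_0\). With \(g^{\circ j}\) denoting the \(j\)-th iterate of \(g\), the
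\emph{boundary depth} of \(x\in X^\circ\) is
\[
 N(x):=1+\min\{j\geq0:g^{\circ j}(1/\eps(x))<r_0\}.
\]
\end{definition}

Increasing \(r_0\) changes \(N\) by a bounded amount, so we may take \(r_0\) as
large as needed. Define the increasing map \(\psi:(0,\infty)\to(0,1)\) by
\(G(\psi(t))=1/t\), and set
\[
 \eps_0:=1/r_0,\qquad \eps_{2j+1}:=\eps_{2j}^{2/p},\qquad
 \eps_{2j+2}:=\psi(\eps_{2j}).
\]
By \eqref{eq:G}, \(\eps_{2j+2}\leq C\eps_{2j+1}^{p/(2p-2)}\). Both exponents
\(2/p\) and \(p/(2p-2)\) exceed \(1\). Hence, for large \(r_0\), there is
\(\kappa>1\) with
\begin{equation}\label{eq:decay}
 \eps_{j+1}\leq\eps_j^{\kappa}\qquad(j\geq0).
\end{equation}
In particular, \(\eps_j\) decays faster than every geometric sequence. The
\emph{level} of \(t>0\) is
\[
 \ell(t):=\min\{j\geq0:t>\eps_{j+1}\}.
\]
Since \(N(x)-1\) is the least \(j\) with \(\eps(x)>\eps_{2j}\), we have
\begin{equation}\label{eq:depth-level}
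 N(x)\asymp1+\ell(\eps(x)).
\end{equation}

\begin{lemma}\label{lem:levels}
Fix \(a\geq1\). The following hold for \(u,v>0\), with \(C\) depending also
on \(a\).
\begin{enumerate}[label=(\roman*)]
\item If \(v\geq u^a/a\) or \(G(v)\leq au^{-a}\), then \(\ell(v)\leq\ell(u)+C\).
\item If \(u,v\leq a\) and \(\ell(u)\geq\ell(v)\), then
      \(D_h(u,v)\leq C4^{-\ell(v)}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:decay}, there is an integer \(C\) with
\(\eps_{j+C}\leq\eps_j^a/a\) for all \(j\). This proves the first case. In the
second case \(v\geq\psi(u^a/a)\). The definition of the grid gives
\(\psi(\eps_j)\geq\eps_{j+3}\), so \(\ell(\psi(t))\leq\ell(t)+3\), and the first
case applies.

(ii) Let \(j:=\ell(v)\). If \(j=0\), Lemma~\ref{lem:scalar}(i) gives
\(D_h(u,v)\leq C\). If \(j\geq1\) and \(u\leq v\), it gives
\(D_h(u,v)\leq C\eps_j^{2-p}\). In the remaining case
\(\eps_{j+1}<v<u\leq\eps_j\), and Lemma~\ref{lem:scalar}(iii) gives
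\(D_h(u,v)\leq\eps_jG(\eps_{j+1})\). This product equals \(\eps_j^{1-p/2}\) for
odd \(j\). By \eqref{eq:G}, it is at most \(C\eps_j^{2/p-1}\) for even \(j\).
Each of these bounds is at most \(C4^{-j}\).
\end{proof}

The \(n\) coordinates of a point of \(X^\circ\) have at most \(d\) independent
levels. To see this, we use the familiar greedy choice of a basis. For
\(x\in X^\circ\), let \(\pi(x)\) be the ordering of the indices by increasing
value of \(x_i\), with ties broken by index.

\begin{lemma}\label{lem:basis}
For every ordering \(\pi\) of the form \(\pi(x)\), there is a set \(B\) of
\(d\) indices such that \((x_\beta)_{\beta\in B}\) is an affine coordinate
system on \(\aff X\). Moreover, each index \(i\) can be declared either
\emph{tied} to one \(\beta\in B\) or \emph{remote}, with every \(\beta\in B\)
tied to itself, so that for all \(x\in X^\circ\) with \(\pi(x)=\pi\):
\begin{enumerate}[label=(\roman*)]
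\item \(x_\beta\leq x_i\leq Cx_\beta\) if \(i\) is tied to \(\beta\);
\item \(x_i\geq c\) if \(i\) is remote.
\end{enumerate}
\end{lemma}

\begin{proof}
Go through the coordinate functionals on \(\ker A\) in the order \(\pi\). Put
an index in \(B\) whenever its functional is independent of those already
chosen. Then \(\abs B=\dim\ker A=d\), and on \(\aff X\) we have
\[
 x_i=\xi_i+\sum_{\beta\in B_i}\xi_{i\beta}x_\beta,
\]
where the coefficients depend only on \(\pi\), all \(\xi_{i\beta}\) are nonzero,
and no element of \(B_i\subseteq B\) comes after \(i\). If \(\pi(x)=\pi\), then
\(x_\beta\leq x_i\) for \(\beta\in B_i\), so \(\abs{\xi_i}\leq Cx_i\). Declare
\(i\) remote if \(\xi_i\neq0\); then (ii) holds. If \(\xi_i=0\), then \(B_i\) is
nonempty because \(x_i>0\), and (i) holds with \(\beta\) the last element of
\(B_i\). There are finitely many orderings, so the constants are uniform.
\end{proof}

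\section{Sharp length bounds}\label{sec:main}

We state the results first. The upper bounds are proved in
Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\subsection{Main length results}

\begin{theorem}[Worst-case length of mirror descent]\label{thm:main}
Let \(h\) be power-bounded and let \(X\) be as in \eqref{eq:problem}. Fix
\(L>0\) and stepsizes with \(0<\alpha_k\leq\bar\alpha\), \(\bar\alpha L<1\), and
\(\sum_k\alpha_k=\infty\). There are constants \(c=c(h,A,b)>0\) and
\(C=C(h,A,b,\bar\alpha L)\) such that the following hold for every
\(x_0\in X^\circ\).
\begin{enumerate}[label=(\roman*)]
\item For every convex \(f\) that is \(L\)-smooth relative to \(\phi\),
\[
 \sum_{k=0}^\infty\norm{S(x_{k+1})-S(x_k)}\leq C\,N(x_0)^{d-1}.
\]
\item There is a convex polynomial \(f\), \(L\)-smooth relative to \(\phi\),
for which
\[
 \sum_{k=0}^\infty\norm{x_{k+1}-x_k}\geq c\,N(x_0)^{d-1}.
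\]
\end{enumerate}
\end{theorem}

By \eqref{eq:compare}, the worst-case flattened length and the worst-case
Euclidean length are both of order \(N(x_0)^{d-1}\). The polynomial in (ii)
depends on \(x_0\).

\begin{theorem}[Worst-case length of mirror flow]\label{thm:flow}
Let \(x_0\in X^\circ\). For every convex \(f\), every solution of
\eqref{eq:flow} starting at \(x_0\) satisfies
\(\len(S\circ x)\leq CN(x_0)^{d-1}\). For some convex polynomial \(f\), the
solution satisfies \(\len(x)\geq cN(x_0)^{d-1}\).
\end{theorem}

The next result shows that \(S\) cannot be replaced by a steeper map. It is
proved in Appendix~\ref{app:steep}.

\begin{proposition}[Optimality of the flattening]\label{prop:steep}
Let \(d\geq2\), and let \(\widetilde S\in C^1(0,\infty)\) satisfy
\(\widetilde S'(t)/S'(t)\to\infty\) as \(t\downarrow0\). In the setting of
Theorem~\ref{thm:main}, there is \(x_0\in X^\circ\) for which
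\(\sum_k\lVert\widetilde S(x_{k+1})-\widetilde S(x_k)\rVert\) is unbounded as
\(f\) ranges over the convex polynomials that are \(L\)-smooth relative to
\(\phi\).
\end{proposition}

\subsection{Proof of the upper bounds}\label{sec:upper}

We first bound the length of a contracted sequence by its Bregman radius. This
radius can be much larger than \(N(x_0)^{d-1}\), so we then split the iterates
into subsequences of small radius and apply the bound to each of them.

\subsubsection{A bound by the Bregman radius}

\begin{proposition}\label{prop:radius}
Every contracted sequence \(x_0,\ldots,x_T\) in \(\R^n_{++}\) satisfies
\[
 \sum_{k=0}^{T-1}\sqrt{D(x_{k+1},x_k)}\leq C(n,p)\,R,
 \qquad R:=\max_m\sqrt{D(x_m,x_0)}.
\]
\end{proposition}

\begin{proof}
For \(k\leq m\) put \(w(k,m):=\sqrt{D(x_m,x_k)}\). This is nonincreasing in
\(k\) and at most \(R\). Let
\[
 Q:=(n+1)^{2^n}+1,\qquad\eta:=\min\{2^{-Q-1},\omega/(4n)\}.
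\]
Call a list of indices \(t_1>\cdots>t_s>k\) \emph{reduced at \(k\)} if
\begin{enumerate}[label=(\alph*)]
\item \(w(k,t_i)-w(t_j,t_i)<\eta\,w(k,t_j)\) for all \(i<j\), and
\item \(w(k,t_{j+1})<2w(k,t_j)\) for all \(j<s\).
\end{enumerate}

\emph{Step 1: a reduced list has fewer than \(Q\) entries.}
Suppose otherwise and consider the first \(Q\) entries. Every sequence of
\(a^2+1\) reals has a weakly monotone subsequence of length
\(a+1\)~\cite{es}. Applying this once per coordinate, we find \(n+2\) entries
along which every coordinate of \(x_{t_j}\) is monotone. Let \(t_l\) be the last
of them and put \(z:=x_{t_l}\). For each of the other \(n+1\) points \(u\), some
coordinate contributes at least \(D(u,z)/n\) to \(D(u,z)\). Two of these points,
\(u=x_{t_i}\) and \(v=x_{t_j}\) with \(i<j<l\), share such a coordinate. In
every coordinate, \(v\) lies between \(u\) and \(z\). Hence
\(D(u,z)\geq D(v,z)\), and Lemma~\ref{lem:scalar}(ii) gives
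\begin{equation}\label{eq:between}
 D(u,z)-D(u,v)\geq\frac\omega n\sqrt{D(u,z)D(v,z)}.
\end{equation}
Condition (a) for the pair \((j,l)\), together with (b), gives
\[
 \sqrt{D(v,z)}=w(t_l,t_j)>w(k,t_j)-\eta2^Qw(k,t_j)\geq\tfrac12w(k,t_j).
\]
Divide \eqref{eq:between} by \(\sqrt{D(u,z)}+\sqrt{D(u,v)}\), which is positive
and at most \(2\sqrt{D(u,z)}\). We obtain
\[
 w(k,t_i)-w(t_j,t_i)\geq w(t_l,t_i)-w(t_j,t_i)\geq\frac{\omega}{4n}w(k,t_j).
\]
This contradicts (a).

\emph{Step 2: maintaining a reduced list.}
Start with the empty list and run through the stages \(k=T-1,\ldots,0\). At
stage \(k\), append \(k+1\) to the list. Then, as long as the list is not
reduced at \(k\), perform one of the following deletions. If (a) fails for
\((i,j)\), delete \(t_j\) and call \(t_i\) its witness. If (b) fails for \(j\),
delete \(t_j\) and call \(t_{j+1}\) its witness. By Step~1, the list never has
more than \(Q\) entries. The position of an entry never increases.

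For \(1\leq t\leq T\), let \(e(t)\) be the stage at which \(t\) is deleted, with
\(e(t):=0\) if it survives. Its \emph{rank} is its last position in the list,
and its \emph{weight} is \(W(t):=w(e(t),t)\geq w(t-1,t)\). Let \(U_j\) be the
total weight of the indices of rank at most \(j\), with \(U_0=0\). It suffices
to bound \(U_Q\).

\emph{Step 3: the weight of the indices of rank \(j\).}
At most one of these indices survives, and its weight is at most \(R\).

Suppose that \(t\) has rank \(j\) and is deleted through (a), with witness
\(t'\). Then \(t'\) has rank less than \(j\), \(e(t')\leq e(t)\), and
\[
 \eta W(t)\leq\sum_{k=e(t)}^{t-1}\bigl(w(k,t')-w(k+1,t')\bigr).
\]
The summands are nonnegative, and their sum over \(e(t')\leq k<t'\) is
\(W(t')\). A given \(k\) occurs only for indices \(t\) that are in the list at
stage \(k\), and there are at most \(Q\) of those. The total weight of such
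indices \(t\) is therefore at most \((Q/\eta)U_{j-1}\).

Suppose that \(t\) has rank \(j\) and is deleted through (b), with witness
\(t'\). Then \(W(t)\leq W(t')/2\), and \(t'\) moves from position \(j+1\) to
position \(j\). This happens at most once to each \(t'\), and it forces \(t'\)
to have rank at most \(j\). The total weight of such indices \(t\) is at most
\(U_j/2\).

Thus \(U_j-U_{j-1}\leq R+(Q/\eta)U_{j-1}+U_j/2\), that is,
\(U_j\leq2R+2(1+Q/\eta)U_{j-1}\). Iterating up to \(j=Q\) completes the proof.
\end{proof}

\subsubsection{Decomposition by depth}

Let \(x_0,\ldots,x_T\) be a contracted sequence in \(X^\circ\), and put
\(N_0:=1+\ell(\eps(x_0))\asymp N(x_0)\). The iterates can reach arbitrarily high
levels, since they may approach the boundary. However, beyond level \(N_0\) a
coordinate can come back by only a bounded number of levels.

\begin{lemma}\label{lem:return}
There is an integer \(q=q(h,A,b)\geq1\) such that
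\(\ell(x_{k,i})<\max\{\ell(x_{m,i}),N_0\}+q\) for all \(k<m\) and all \(i\).
\end{lemma}

\begin{proof}
Let \(j:=\max\{\ell(x_{m,i}),N_0\}+1\). Then \(x_{m,i}>\eps_j\) and
\(\eps(x_0)>\eps_j\). By Lemma~\ref{lem:scalar}(i) and \eqref{eq:growth},
\(D(x_m,x_k)\leq D(x_m,x_0)\leq C\eps_j^{-2}\). If \(x_{k,i}<\eps_j/2\), then
Lemma~\ref{lem:scalar}(iii) gives
\[
 \tfrac12\eps_j\bigl(G(x_{k,i})-G(\eps_j/2)\bigr)\leq C\eps_j^{-2}.
\]
So either \(x_{k,i}\geq\eps_j/2\) or \(G(x_{k,i})\leq C\eps_j^{-3}\). In both
cases Lemma~\ref{lem:levels}(i) gives \(\ell(x_{k,i})\leq j+C\).
\end{proof}

It therefore suffices to record high levels modulo \(q\). Define the
\emph{color} \(\chi(t)\) to be \(\ell(t)\) if \(\ell(t)\leq N_0\). Otherwise let
\(\chi(t)\) be the element of \(\{N_0+1,\ldots,N_0+q\}\) congruent to
\(\ell(t)\) modulo \(q\). Then \(\chi\leq\ell\), and Lemma~\ref{lem:return}
shows that
\begin{equation}\label{eq:color}
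 k<m,\quad\chi(x_{k,i})=\chi(x_{m,i})
 \quad\Longrightarrow\quad\ell(x_{m,i})\geq\ell(x_{k,i}).
\end{equation}
The \emph{type} of \(x\in X^\circ\) consists of \(\pi(x)\) and the colors of all
coordinates of \(x\). With \(B\) the set given by Lemma~\ref{lem:basis} for
\(\pi(x)\), put
\[
 a(x):=\min_{\beta\in B}\chi(x_\beta).
\]
This number depends only on the type.

By Lemmas~\ref{lem:levels}(i) and~\ref{lem:basis}, a remote coordinate has
bounded level, and \(\abs{\ell(x_i)-\ell(x_\beta)}\leq C\) if \(i\) is tied to
\(\beta\). Also \(\abs{\chi-\min\{\ell,N_0\}}\leq q\). Hence
\begin{equation}\label{eq:count}
 \chi(x_i)\leq C\ \text{ if \(i\) is remote},\qquad
 \abs{\chi(x_i)-\chi(x_\beta)}\leq C\ \text{ if \(i\) is tied to \(\beta\)}.
\end{equation}

\begin{lemma}\label{lem:small}
Let \(k<m\), \(\pi(x_k)=\pi(x_m)\), and let \(a\) be an integer with
\(0\leq a\leq\min\{a(x_k),a(x_m)\}\). Then all tied coordinates of \(x_k\) and
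\(x_m\) are at most \(C\eps_a\). Moreover,
\(D_h(x_{m,i},x_{k,i})\leq C4^{-a}\) if \(i\) is remote, or if
\(\chi(x_{m,i})=\chi(x_{k,i})\), or if \(x_{m,i}\leq x_{k,i}\).
\end{lemma}

\begin{proof}
The coordinates indexed by \(B\) have level at least \(a\), which gives the
first claim. These coordinates determine the point affinely, so
\(\norm{x_m-x_k}\leq C\eps_a\). For remote \(i\), Lemma~\ref{lem:scalar}(i) now
gives \(D_h(x_{m,i},x_{k,i})\leq C\eps_a^2\leq C4^{-a}\). For tied \(i\), either
of the other two conditions implies
\(\ell(x_{m,i})\geq\ell(x_{k,i})\geq a-C\), by \eqref{eq:color} or by
monotonicity of \(\ell\). Apply Lemma~\ref{lem:levels}(ii).
\end{proof}

\subsubsection{Short and long steps}

Put \(\delta_k:=\norm{S(x_{k+1})-S(x_k)}\) for \(k<T\). Given an integer
\(\Lambda\geq0\), call step \(k\) \emph{short} if
\(\delta_k\leq2^{\Lambda-a(x_k)}\), and \emph{long} otherwise.

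\begin{lemma}\label{lem:short}
The sum of \(\delta_k\) over the short steps is at most
\(C2^\Lambda N_0^{d-1}\).
\end{lemma}

\begin{proof}
Fix a type, with value \(a\), and let \(k_1<\cdots<k_r<T\) be the indices at
which it occurs. The subsequence \((x_{k_j})\) is contracted, and its Bregman
radius is at most \(C2^{-a}\) by Lemma~\ref{lem:small}. For \(j<r\), compare
both ends of step \(k_j\) with \(x_{k_{j+1}}\). By \eqref{eq:compare} and
contraction,
\[
 \delta_{k_j}\leq C\sqrt{D(x_{k_{j+1}},x_{k_j})}
 +C\sqrt{D(x_{k_{j+1}},x_{k_j+1})}
 \leq2C\sqrt{D(x_{k_{j+1}},x_{k_j})}.
\]
Proposition~\ref{prop:radius} gives \(\sum_{j<r}\delta_{k_j}\leq C2^{-a}\). If
step \(k_r\) is short, it adds at most \(2^{\Lambda-a}\).

For a given value \(a\), one of the \(d\) colors indexed by \(B\) equals \(a\),
and each of the others has at most \(N_0+q+1\) possible values. By
\eqref{eq:count}, there are at most \(CN_0^{d-1}\) types with this value. Sum
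over \(a\geq0\).
\end{proof}

Bounding the last step of each type by the diameter of \(S(X)\) would give only
\(CN_0^d\). The next lemma removes the extra factor by using \(\nu>0\).

\begin{lemma}\label{lem:long}
Suppose that the sequence is \(\nu\)-contracted with \(\nu>0\). If \(\Lambda\)
is large enough in terms of \(h,A,b,\nu\), then the sum of \(\delta_k\) over the
long steps is at most \(CN_0^{d-1}\).
\end{lemma}

\begin{proof}
Fix an integer \(j\) and consider the long steps with
\(2^{-j}<\delta_k\leq2^{1-j}\). Since \(S(X)\) is bounded, only \(j\geq-C\) can
occur. It suffices to show that there are at most \(CN_0^{d-1}\) such steps.
Each of them has \(a(x_k)\geq a:=j+\Lambda\), and \(a\geq0\) for large
\(\Lambda\). So the tied coordinates of \(x_k\) are at most \(\rho:=C\eps_a\).

The function \(S\) is concave and \(S(0)=0\). Hence
\(\abs{S(u)-S(v)}\leq S(\abs{u-v})\leq C\abs{u-v}^{1-p/2}\) on bounded
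intervals. It follows that some \(\beta\in B\) satisfies
\[
 \abs{x_{k+1,\beta}-x_{k,\beta}}\geq r:=c\,2^{-2j/(2-p)}.
\]
By \eqref{eq:decay}, \(\eps_a\leq C2^{-2a/(2-p)}\), so
\(\rho/r\leq C2^{-\Lambda}\). For large \(\Lambda\) we thus have
\(x_{k,\beta}\leq\rho<r/2\) and \(x_{k+1,\beta}\geq r\).
Lemma~\ref{lem:scalar}(iii) and \eqref{eq:compare} give
\begin{equation}\label{eq:long}
 D(x_{k+1},x_k)\geq\frac r2\bigl(h'(r/2)-h'(x_{k,\beta})\bigr),
 \qquad D(x_{k+1},x_k)\geq c4^{-j}.
\end{equation}

Label step \(k\) by \(\pi(x_k)\), the index \(\beta\), and the colors of the
coordinates of \(x_k\) that are not tied to \(\beta\). By \eqref{eq:count},
there are at most \(CN_0^{d-1}\) labels. Suppose that two of our steps \(k<m\)
have the same label. By Lemma~\ref{lem:small},
\(D_h(x_{m,i},x_{k,i})\leq C4^{-j-\Lambda}\) unless \(i\) is tied to \(\beta\)
and \(x_{k,i}<x_{m,i}\). In that case
\(x_{k,\beta}\leq x_{k,i}<x_{m,i}\leq\rho\), and Lemma~\ref{lem:scalar}(iii)
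gives
\[
 D_h(x_{m,i},x_{k,i})\leq\rho\bigl(h'(r/2)-h'(x_{k,\beta})\bigr).
\]
Summing over \(i\) and using \eqref{eq:long}, we get
\(D(x_m,x_k)\leq C2^{-\Lambda}D(x_{k+1},x_k)\). This contradicts
\eqref{eq:contracted} once \(C2^{-\Lambda}<\nu\). Hence all labels are distinct.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main}
and~\ref{thm:flow}]
For mirror descent, apply Lemmas~\ref{lem:contracted}, \ref{lem:short},
and~\ref{lem:long} to \(x_0,\ldots,x_T\), and let \(T\to\infty\). For the flow,
sample the trajectory along a partition of a compact time interval starting at
\(0\). The samples form a contracted sequence. If the partition is fine enough,
then \(\delta_k\leq2^{-N_0-q}\) for all \(k\), so every step is short with
\(\Lambda=0\). Lemma~\ref{lem:short} then bounds the length of every
sufficiently fine inscribed polygon.
\end{proof}

The argument applies to every \(\nu\)-contracted sequence in \(X^\circ\) with
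\(\nu>0\). In particular, it covers the Bregman proximal point method for
\eqref{eq:problem} with arbitrary positive stepsizes, for which the three-point
inequality of~\cite{ct} gives \(\nu=1\).

\subsection{Proof of the lower bounds}\label{sec:lower}

We construct a long curve by induction along a flag of faces. A suitable convex
polynomial then makes mirror descent follow it.

\subsubsection{Admissible curves}

For a face \(F\) of \(X\), let \(J(F)\) be the set of coordinates that do not
vanish identically on \(F\). Then \(\ri F\) consists of the points of \(X\) with
support \(J(F)\). For \(x\in\ri F\), write
\(\ip{u}{v}_x:=\sum_{i\in J(F)}h''(x_i)u_iv_i\).

\begin{definition}[Admissible curve]
Let \(K\geq2\). A continuous, piecewise \(C^1\) curve \(\gamma:[0,1]\to\ri F\)
is \emph{\(K\)-admissible in \(F\)} if \(\gamma_i\geq1/K\) for \(i\in J(F)\)
and, at every \(t\) that is not a break point, \(\norm{\dot\gamma(t)}\leq K\)
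and
\begin{equation}\label{eq:admissible}
 \ip{\dot\gamma(t)}{\gamma(t')-\gamma(t)}_{\gamma(t)}\geq\frac{t'-t}K
 \qquad(t<t'\leq1).
\end{equation}
It is \emph{admissible} if it is \(K\)-admissible for some \(K\).
\end{definition}

Every nontrivial segment in \(\ri F\) is admissible. Indeed, if its direction
vector is \(u\), then the left side of \eqref{eq:admissible} is at least
\(c\norm u^2(t'-t)\).

\begin{lemma}[Realization]\label{lem:realization}
Let \(\gamma\) be admissible in \(X\), let \(\Phi:X^\circ\to\R^n\) be
continuous, and let \(L\) and \((\alpha_k)\) be as in Theorem~\ref{thm:main}.
For every number \(l<\len(\Phi\circ\gamma)\), there is a convex polynomial
\(f\), \(L\)-smooth relative to \(\phi\), such that mirror descent and mirror
flow from \(\gamma(0)\) satisfy
\[
 \sum_k\norm{\Phi(x_{k+1})-\Phi(x_k)}>l,\qquad\len(\Phi\circ x)>l.
\]
\end{lemma}

The proof is in Appendix~\ref{app:realization}.

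\subsubsection{Lifting from a facet}

The next lemma makes the heuristic of Section~\ref{sec:challenges} precise. An
admissible curve in a facet can be run \(M\) times while the distance to the
facet rises through \(O(M)\) levels.

\begin{lemma}[Lifting]\label{lem:lifting}
There is an integer \(C_0=C_0(h,A,b)\) with the following property. Let \(F'\)
be a face of \(X\), let \(F\) be a facet of \(F'\), and let
\(i_0\in J(F')\setminus J(F)\). Let \(\gamma\) be \(K\)-admissible in \(F\), let
\(M\geq1\) be an integer, and let \(z\in\ri F'\) satisfy
\[
 \ell(z_{i_0})\geq\ell(1/K)+C_0M.
\]
Then there is a curve starting at \(z\), of length at least \(cM\len\gamma\),
that is \(K'\)-admissible in \(F'\) with
\(K'=(\min_{i\in J(F')}z_i)^{-C}\).
\end{lemma}

\begin{proof}
Put \(J:=J(F)\) and \(I:=J(F')\setminus J\). Fix \(\bar x\in\ri F'\) and
\(\bar y\in F\), depending only on the faces, and let
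\(v:=(\bar x-\bar y)/\bar x_{i_0}\). Then \(v_{i_0}=1\) and \(v_i>0\) for
\(i\in I\). Every \(x\in\aff F'\) has a unique representation
\begin{equation}\label{eq:split}
 x=y+sv,\qquad y\in\aff F,\quad s=x_{i_0}.
\end{equation}
Write \(z=y^0+s_0v\). We will specify \(y(t)\) and \(s(t)\). Since \(K\geq2\),
constant factors can be absorbed into powers \(K^C\). In particular,
\(h''\leq K^C\) and \(\abs{h'''}\leq K^C\) on \([1/(4K),\infty)\).

\emph{Step 1: the motion along the facet.}
Letting \(t\downarrow0\) with \(t'=1\) in \eqref{eq:admissible} gives
\(\norm{\gamma(1)-\gamma(0)}\geq K^{-C}\). So the return segment from
\(\gamma(1)\) to \(\gamma(0)\) is \(K^C\)-admissible, and its coordinates in
\(J\) are at least \(1/K\). Choose \(y^1\in\{\gamma(0),\gamma(1)\}\) such that
\(u:=y^1-y^0\) satisfies \(\norm u\geq K^{-C}\). Let
\(\gamma_0(t):=y^0+tu\). Let \(\gamma_1,\ldots,\gamma_{2M}\) alternate between
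\(\gamma\) and the return segment, beginning with the one that starts at
\(y^1\).

\emph{Step 2: the motion away from the facet.}
Let \(\sigma:=K^{-C_1}\). The constant \(C_1\) is taken large compared with the
exponents in the bounds \(K^{\pm C}\) of Steps~1, 3, and~4, none of which
depends on \(C_1\). Define \(\sigma_{2M}:=\sigma\) and, for \(j=2M,\ldots,0\),
define \(\sigma_{j-1}<\sigma_j^3\) by
\[
 h'(\sigma_j^3)-h'(\sigma_{j-1})=\sigma_j^{-2}.
\]
By \eqref{eq:G}, \(G(\sigma_{j-1})\leq C\sigma_j^{-3}\). So
Lemma~\ref{lem:levels}(i) gives \(\ell(\sigma_{j-1})\leq\ell(\sigma_j)+C\). It
also bounds \(\ell(\sigma)-\ell(1/K)\) in terms of \(C_1\). If \(C_0\) is large
enough, then \(\ell(\sigma_{-1})<\ell(s_0)\), and hence \(s_0<\sigma_{-1}\).

Start from \(s(0)=s_0\). For \(j=0,\ldots,2M\), perform two phases.
\begin{itemize}
\item \emph{Move \(j\)}, on \([2j,2j+1]\): \(y\) follows \(\gamma_j\), and
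      \(h''(s)\dot s=\sigma_j^{-2}\).
\item \emph{Rest \(j\)}, on \([2j+1,2j+2]\): \(y\) is constant, and \(s\)
      increases linearly to \(\sigma_j\).
\end{itemize}
Move \(j\) starts with \(s\leq\sigma_{j-1}\), so \(s\leq\sigma_j^3\) throughout
this move. Since \(h''(s)\geq c/s\), we have \(\dot s\leq C\sigma_j\) there.
During rest \(j\) we have \(\sigma_j/2\leq\dot s\leq\sigma_j\). At all times,
therefore,
\begin{equation}\label{eq:s}
 s_0\leq s\leq\sigma,\qquad cs_0^2\leq\dot s\leq C\sigma.
\end{equation}

\emph{Step 3: feasibility of \(x:=y+sv\).}
The coordinates \(x_i=sv_i\), \(i\in I\), are positive and increasing. Let
\(i\in J\). After move \(0\) we have \(y_i\geq1/K\), so \(x_i\geq3/(4K)\).
Consider move \(0\). If \(z_i\geq1/(2K)\), then \(x_i\geq1/(4K)\) during this
move. Otherwise \(\dot x_i=u_i+\dot sv_i\geq1/(2K)-C\sigma>0\) during this move.
Thus \(x\) stays in \(\ri F'\). Moreover, if \(x_i(t)<1/(4K)\) for some
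\(i\in J\), then
\begin{equation}\label{eq:entry}
 \dot x_i(t)\bigl(x_i(t')-x_i(t)\bigr)\geq0\qquad\text{for all }t'>t.
\end{equation}

\emph{Step 4: the inequality \eqref{eq:admissible}.}
Fix \(t<t'\), where \(t\) is not a break point. Write \(x,y,s\) for the values
at \(t\) and \(x',y',s'\) for those at \(t'\). The coordinates in \(I\)
contribute nonnegative terms to \(\ip{\dot x}{x'-x}_x\), and the term with index
\(i_0\) is
\[
 P:=h''(s)\,\dot s\,(s'-s).
\]
For \(i\in J\), let \(H_i:=h''(\max\{x_i,1/(4K)\})\in[c,K^C]\). By
\eqref{eq:entry}, the coordinates in \(J\) contribute at least
\[
 E:=\sum_{i\in J}H_i\,(\dot y_i+\dot sv_i)\bigl(y_i'-y_i+(s'-s)v_i\bigr).
\]
We show that \(E\geq-K^C\sigma P\). There are three cases.

Suppose first that \(t\) lies in a rest. Then \(\dot y=0\), so
\(\abs E\leq K^C\dot s\,(\norm{y'-y}+s'-s)\). Since \(h''\) is decreasing, in
every later move the coordinate \(x_{i_0}\) grows at rate at least
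\(\sigma^{-2}/h''(s)\), while \(y\) has speed at most \(K^C\). Hence
\(\norm{y'-y}\leq K^C\sigma^2h''(s)(s'-s)\). Also \(1\leq C\sigma h''(s)\).
Together these give \(\abs E\leq K^C\sigma P\).

Suppose next that \(t\) lies in move \(j\) and \(t'\geq2j+2\). Then
\(s'-s\geq\sigma_j/2\), so \(P\geq1/(2\sigma_j)\geq1/(2\sigma)\). On the other
hand, \(\abs E\leq K^C\).

Suppose finally that \(t\) lies in move \(j\) and \(t'<2j+2\). Let
\(\Delta:=\min\{t',2j+1\}-t\), so that \(\norm{y'-y}\leq K^C\Delta\). For
\(j=0\),
\[
 \sum_{i\in J}H_i\dot y_i(y_i'-y_i)\geq c\norm u^2\Delta\geq K^{-C}\Delta.
\]
For \(j\geq1\), the same sum is at least \((K^{-C}-K^C\sigma)\Delta\), because
\(\gamma_j\) is \(K^C\)-admissible and \(\abs{H_i-h''(y_i)}\leq K^C\sigma\). In
both situations, \eqref{eq:s} and the choice of \(C_1\) give
\[
 E\geq(K^{-C}-K^C\sigma)\Delta-K^C(s'-s)\geq-K^C(s'-s)=-K^C\sigma_j^2P.
\]

This proves the claim in all cases. Since \(K^C\sigma\leq1/2\), we conclude from
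\eqref{eq:s} that
\[
 \ip{\dot x}{x'-x}_x\geq P/2\geq cs_0^4\,(t'-t).
\]

\emph{Step 5: conclusion.}
Rescale the time interval \([0,4M+2]\) to \([0,1]\). This preserves the last
inequality and makes the speed at most \((4M+2)K^C\). The coordinates in
\(J(F')\) are at least \(\min\{\min_{i\in J(F')}z_i,1/(4K)\}\). Since
\(s_0<\sigma_{-1}\), both \(K\) and \(M\) are at most \(1/s_0\). Hence the curve
is \(K'\)-admissible with \(K'\) as stated. By \eqref{eq:split}, \(y\) is a
fixed linear image of \(x\), so \(\len x\geq c\len y\geq cM\len\gamma\).
\end{proof}

\subsubsection{Induction along a flag}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main}
and~\ref{thm:flow}]
By Lemma~\ref{lem:realization} with \(\Phi(x)=x\), it suffices to find an
admissible curve in \(X\) that starts at \(x_0\) and has length at least
\(cN(x_0)^{d-1}\). Some segment in \(X^\circ\) starting at \(x_0\) has length at
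least one third of the diameter of \(X\). This settles the case \(d=1\) and the
case of bounded \(N(x_0)\). So let \(d\geq2\) and let \(N(x_0)\) be large.

Fix \(\widehat x\in X^\circ\), independent of \(x_0\). The ray from
\(\widehat x\) through \(x_0\) leaves \(X\) at a point \(y\) of some facet
\(F_{d-1}\). Write \(x_0=(1-\tau)y+\tau\widehat x\) and take
\(i_*\notin J(F_{d-1})\). Then \(\eps(x_0)\geq c\tau\) and
\(x_{0,i_*}\leq C\tau\). By Lemma~\ref{lem:levels}(i) and
\eqref{eq:depth-level},
\begin{equation}\label{eq:start}
 \ell(x_{0,i_*})\geq\ell(\eps(x_0))-C\geq cN(x_0).
\end{equation}

Choose faces \(F_1\subset\cdots\subset F_{d-1}\) with \(\dim F_r=r\), and let
\(M\geq1\) be an integer. We claim that each \(F_r\) carries a
\(K_r\)-admissible curve of length at least \(cM^{r-1}\), with
\(\ell(1/K_r)\leq CM\). For \(r=1\), take a fixed segment. To pass from \(r\) to
\(r+1\leq d-1\), apply Lemma~\ref{lem:lifting} with \(F=F_r\) and
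\(F'=F_{r+1}\). In the notation of its proof, start at
\[
 z:=\bar y+\eps_jv,\qquad j:=\ell(1/K_r)+C_0M.
\]
After enlarging \(C_0\) if necessary, \(z\) lies on the segment from \(\bar y\)
to \(\bar x\). Then \(\ell(z_{i_0})=j\), and \(z_i\geq c\eps_j\) for
\(i\in J(F_{r+1})\). Lemma~\ref{lem:levels}(i) gives
\(\ell(1/K_{r+1})\leq j+C\leq CM\), and the claim follows.

Now apply Lemma~\ref{lem:lifting} once more, with \(F=F_{d-1}\), \(F'=X\),
\(i_0=i_*\), and \(z=x_0\). By \eqref{eq:start}, its hypothesis holds for some
\(M\geq cN(x_0)\). The resulting curve starts at \(x_0\) and has length at least
\(cM^{d-1}\). The constants are uniform because \(X\) has finitely many faces.
\end{proof}

\section{Applications}\label{sec:applications}

We evaluate the depth for the three families of kernels treated in~\cite{dt}.
Fix \(L\) and \((\alpha_k)\) as in Theorem~\ref{thm:main}. Let
\(\mathcal L(x_0)\) be the supremum of \eqref{eq:length} over all convex \(f\)
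that are \(L\)-smooth relative to \(\phi\). In this section, constants may
depend on \(\bar\alpha L\).

\subsection{Shannon entropy}

Let \(h(t)=t\log t-t\), so that \(S(t)=2\sqrt t\).

\begin{corollary}\label{cor:shannon}
For all \(x_0\in X^\circ\),
\[
 \mathcal L(x_0)\asymp\bigl(1+\log^*(1/\eps(x_0))\bigr)^{d-1}.
\]
\end{corollary}

\begin{proof}
Here \(-th'''/h''=1\) and \(g=\log\), so
\(N(x_0)=\log^*(1/\eps(x_0))+O(1)\). Apply Theorem~\ref{thm:main}.
\end{proof}

The exponent is \(n-2\) for the simplex on \(n\) states. It is
\((n_1-1)(n_2-1)-1\) for the polytope of \(n_1\times n_2\) couplings with
positive marginals. In particular, the multiplicative update on three states
can travel arbitrarily far on convex polynomials, even though each single run
has finite length.

\subsection{Fermi--Dirac entropy}

Let \(h(t)=t\log t+(1-t)\log(1-t)\) and \(S(t)=2\arcsin\sqrt t\). Suppose that
\(X=\{x\in[0,1]^n:Ax=b\}\) has dimension \(d\geq1\) and meets \((0,1)^n\).

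\begin{corollary}
For \(x_0\in X\cap(0,1)^n\) and \(\eps:=\min_i\min\{x_{0,i},1-x_{0,i}\}\),
\[
 \mathcal L(x_0)\asymp\bigl(1+\log^*(1/\eps)\bigr)^{d-1}.
\]
\end{corollary}

\begin{proof}
The map \(x\mapsto(x,\mathbf 1-x)\) identifies \(X\) with a \(d\)-dimensional
polytope of the form \eqref{eq:problem} in \(\R^{2n}\). It carries the
Fermi--Dirac divergence to the Shannon divergence, so the iterates correspond.
We have
\[
 \tfrac12\bigl(t^{-1/2}+(1-t)^{-1/2}\bigr)\leq S'(t)\leq t^{-1/2}+(1-t)^{-1/2}.
\]
Hence the two flattened lengths agree up to constant factors, and
Corollary~\ref{cor:shannon} applies.
\end{proof}

\subsection{Power kernels}

Let \(h''(t)=t^{-p}\) with \(1<p<2\), and let \(X\) be as in
\eqref{eq:problem}.

\begin{corollary}
For all \(x_0\in X^\circ\),
\[
 \mathcal L(x_0)\asymp\bigl(\log\log(e^e+1/\eps(x_0))\bigr)^{d-1}.
\]
\end{corollary}

\begin{proof}
Here \(g(r)=(r^{p-1}-1)/(p-1)\), so
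\(\log\log r-\log\log g(r)\to-\log(p-1)>0\) as \(r\to\infty\). Hence
\(N(x_0)\asymp\log\log(e^e+1/\eps(x_0))\). Apply Theorem~\ref{thm:main}.
\end{proof}

Thus \(p\) affects only the constants on the whole interval \((1,2)\), and the
order of growth changes at the Shannon endpoint \(p=1\).

\section{Conclusion}\label{sec:conclusion}

For a power-bounded kernel on a \(d\)-dimensional polytope, the worst-case
length of mirror descent on convex objectives is of order \(N(x_0)^{d-1}\). The
kernel determines the base of this power, and the dimension determines the
exponent. The flattened length of~\cite{dt} has the same worst-case order as the
Euclidean length, and for \(d\geq2\) no steeper reparameterization admits a
bound that is uniform in the objective.

Several questions remain. We have not optimized the constants, and the one in
Proposition~\ref{prop:radius} is triply exponential in \(n\). Our construction
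does not control the degree of the polynomial, and we do not know whether a
single relatively smooth convex objective can have unbounded length as the
initial point varies. We also do not treat kernels that differ between
coordinates, for which the order may depend on the face lattice of \(X\).

\appendix

\section{Proof of Lemma~\ref{lem:realization}}\label{app:realization}

Choose \(0=t_0<\cdots<t_r<1\) with
\(\sum_j\norm{\Phi(\gamma(t_j))-\Phi(\gamma(t_{j-1}))}>l\). By continuity of
\(\Phi\), it suffices to make both dynamics pass, in order, through prescribed
neighborhoods of the points \(\gamma(t_j)\). In this proof, constants may depend
on \(\gamma\) and \(t_r\).

\emph{Step 1: smoothing the curve.}
Let \(\gamma\) be \(K\)-admissible. Taking limits in \eqref{eq:admissible} shows
that any two one-sided derivatives of \(\gamma\) at the same time \(t\), equal
or not, have product at least \(1/K\) in \(\ip\cdot\cdot_{\gamma(t)}\). By
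compactness, there is \(\tau>0\) such that
\begin{equation}\label{eq:acute}
 \ip{\dot\gamma(a)}{\dot\gamma(a')}_x\geq\frac1{2K}
 \quad\text{if }\abs{a-a'}\leq2\tau\text{ and }\norm{x-\gamma(a)}\leq\tau.
\end{equation}
Let \(\varrho\) be a smooth probability density supported in \((0,1)\). On
\([0,1-\delta]\), define
\[
 \gamma_\delta(t):=\gamma(0)+\int\bigl(\gamma(t+\delta u)-\gamma(\delta u)\bigr)
 \varrho(u)\dd u.
\]
This curve is smooth, starts at \(\gamma(0)\), and stays within \(2K\delta\) of
\(\gamma\). Let \(\delta\) be small, and consider the left side of
\eqref{eq:admissible} for \(\gamma_\delta\). If \(t'-t\leq\tau\), it equals
\(t'-t\) times an average of products of the form \eqref{eq:acute}. If
\(t'-t\geq\tau\), it is within \(C\delta\) of an average of the same expression
for \(\gamma\) at the times \(t+\delta u\) and \(t'+\delta u\). In both cases it
is at least \((t'-t)/(2K)\). After a linear change of time, we may therefore
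assume that \(\gamma\) is smooth on \([0,1]\) and satisfies
\eqref{eq:admissible} with \(1/K\) replaced by some \(\mu>0\).

\emph{Step 2: a convex function whose flow follows the curve.}
The map \(\theta\) is a \(C^2\) diffeomorphism of \(X^\circ\) onto an open
subset of \(\ker A\), and it is bi-Lipschitz on compact sets. Put
\(\zeta:=\theta\circ\gamma\). For \(\lambda>0\), define
\[
 a_u(x):=\ip{\dot\zeta(u)}{\gamma(u)-x},\qquad
 f_\lambda(x):=\int_0^1e^{-\lambda u}\,a_u(x)_+^3\dd u,
\]
where \(a_+:=\max\{a,0\}\). The function \(f_\lambda\) is convex and \(C^2\) on
\(\R^n\). Let \(m(x):=3\int_0^1e^{-\lambda u}a_u(x)_+^2\dd u\). Where
\(m(x)>0\), we have \(-\Pi\nabla f_\lambda(x)=m(x)V(x)\). Here \(V(x)\) is the
mean of \(\dot\zeta(u)\) under the probability density on \([0,1]\) proportional
to \(e^{-\lambda u}a_u(x)_+^2\).

By \eqref{eq:admissible}, \(a_u(\gamma(t))\leq-\mu(t-u)\) for \(u\leq t\), and
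\(\langle\dot\zeta,\dot\gamma\rangle\geq\mu\). The second inequality gives
\(a_u(\gamma(t))\geq\mu(u-t)/2\) when \(u-t\geq0\) is small. Put
\(C_2:=2(1+\max\lVert\dot\zeta\rVert)/\mu\). Then there is \(\rho_0>0\) such
that, for \(t\leq t_r\) and \(x\in\aff X\) with
\(\norm{x-\gamma(t)}\leq\rho\leq\rho_0\), we have \(x\in X^\circ\),
\(t+3C_2\rho\leq1\), and
\[
 a_u(x)\leq0\quad(u\leq t-C_2\rho),\qquad
 a_u(x)\geq\rho\quad(t+C_2\rho\leq u\leq t+2C_2\rho).
\]
In particular \(m(x)>0\). The density vanishes for \(u\leq t-C_2\rho\), and its
mass on \([t+3C_2\rho,1]\) is at most \(Ce^{-\lambda C_2\rho}/\rho^3\).

Given \(\rho_1\in(0,\rho_0)\), choose \(\lambda\) so large that this mass is at
most \(\rho_1\) for all \(\rho\in[\rho_1,\rho_0]\). Since \(\dot\zeta\) is
Lipschitz, taking \(\rho=\max\{\rho_1,\norm{x-\gamma(t)}\}\) gives
\[
 \lVert V(x)-\dot\zeta(t)\rVert\leq C\bigl(\rho_1+\norm{x-\gamma(t)}\bigr)
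 \qquad(t\leq t_r,\ \norm{x-\gamma(t)}\leq\rho_0),
\]
with \(C\) independent of \(\rho_1\) and \(\lambda\). Solve
\(\frac{\dd}{\dd t}\theta(x)=V(x)\) with \(x(0)=\gamma(0)\), and apply
Gronwall's inequality to \(\norm{\theta(x(t))-\zeta(t)}\). For small \(\rho_1\),
the solution exists on \([0,t_r]\) and stays within \(C\rho_1\) of
\(\gamma(t)\). The function \(m\) is continuous and positive on this compact
arc. So, after a change of time, the arc is a finite piece of the mirror flow of
\(f_\lambda\). For small \(\rho_1\), it visits the prescribed neighborhoods in
order.

\emph{Step 3: passing to a polynomial and to discrete time.}
Let \(X\) lie in the open ball of radius \(R\) about the origin. Add a small
multiple of \(\norm x^2\) to \(f_\lambda\), and approximate the sum in \(C^2\)
on the ball of radius \(3R\) by a polynomial that is convex on that ball. Then
add \((\norm x/(2R))^{2j}\). For large \(j\), this term is arbitrarily small in
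\(C^2\) on the ball of radius \(R\), and its Hessian dominates that of the
polynomial outside the ball of radius \(3R\). We obtain a convex polynomial
\(\widetilde f\) that is arbitrarily close to \(f_\lambda\) in \(C^2\) near
\(X\). By continuous dependence on a finite time interval, its mirror flow
visits the prescribed neighborhoods in order.

Finally, let \(f:=\eta\widetilde f\) with \(\eta>0\) small. This only changes
the speed of the flow. Since \(\nabla^2\phi\succeq cI\) on \(X^\circ\), the
function \(f\) is \(L\)-smooth relative to \(\phi\). By \eqref{eq:dual}, mirror
descent for \(f\) is the Euler scheme with steps \(\eta\alpha_k\) for the
\(C^1\) vector field \(-\Pi\nabla\widetilde f\circ\theta^{-1}\). These steps are
at most \(\eta\bar\alpha\) and have infinite sum. As \(\eta\downarrow0\), the
scheme converges uniformly to the flow on the finite time interval under
consideration. For small \(\eta\), the iterates therefore visit the prescribed
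neighborhoods in order. \qed

\section{Proof of Proposition~\ref{prop:steep}}\label{app:steep}

Take a facet \(F\) of \(X\), and let \(I,J,i_0,v\) be as in the proof of
Lemma~\ref{lem:lifting} with \(F'=X\). Since \(d\geq2\), there is a nontrivial
segment \(y(t)=y^0+tu\), \(t\in[0,1]\), in \(\ri F\). Fix a small \(s_0>0\) and
put \(x_0:=y^0+s_0v\). For \(0<\rho<s_0/2\), let \(s(t)\) decrease linearly from
\(s_0\) to \(2\rho\) on \([0,1/2]\). On \([1/2,1]\), let it move back and forth
between \(2\rho\) and \(\rho\) with \(\abs{\frac{\dd}{\dd t}S(s(t))}=s_0\). Put
\(\gamma:=y+sv\).

We have \(s\leq s_0\) and \(\abs{\dot s}\leq Cs_0\). So, for small \(s_0\), the
curve lies in \(X^\circ\), and the coordinates in \(J\) contribute at least
\(c(t'-t)\) to the left side of \eqref{eq:admissible}. The coordinates in \(I\)
contribute
\[
 \sum_{i\in I}h''(s(t)v_i)\,v_i^2\,\dot s(t)\bigl(s(t')-s(t)\bigr).
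\]
For \(t<1/2\) this is nonnegative, because \(\dot s(t)<0\) and
\(s(t')\leq s(t)\). For \(t>1/2\), \eqref{eq:growth} gives
\(h''(sv_i)\leq Ch''(\rho)\) and \(\dot s^2\leq Cs_0^2/h''(\rho)\) on \([t,1]\).
The contribution is then at least \(-Cs_0^2(t'-t)\). Hence we can fix \(s_0\),
independently of \(\rho\), so that \(\gamma\) is admissible.

The curve starts at \(x_0\), and its coordinate \(i_0\) equals \(s\). Therefore
\[
 \len(\widetilde S\circ\gamma)\geq\frac{s_0}2
 \min_{\rho\leq t\leq2\rho}\frac{\widetilde S'(t)}{S'(t)}
 \longrightarrow\infty\qquad(\rho\downarrow0).
\]
Lemma~\ref{lem:realization} with \(\Phi=\widetilde S\) completes the proof.
\qed

\end{document}
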